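\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}

\title{Exact Laplace Mechanism with Decoder Privacy\\ via Two Dithered Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Shahmiri, Ling and Li: the Laplace
mechanism can be simulated exactly with finitely many bits, so that the privacy
parameter against a decoder who sees the shared randomness grows by at most a
prescribed factor $\ell>1$. Their proof uses an infinite mixture of quantizers.
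Ours uses two independently dithered copies of one grid. Exactness follows from
one conditional expectation, and privacy from one derivative. Our bound on the
expected length is below their closed-form bound for all parameter values. We
also prove the theorem for their original mechanism, with a single identity in
place of the main computation.
\end{abstract}

\section{Introduction}

The Laplace mechanism~\cite{dwork} hides a real vector by perturbing each entry
with Laplace noise, and is the basic example of metric privacy~\cite{metric}.
Its output is real-valued, so it cannot be sent as it stands over a digital
link. Suppose instead that the user and a decoder share randomness $R$, the user
sends a discrete description $M$, and the decoder computes an output from
$(R,M)$ and stores it in a database. Shahmiri, Ling and Li~\cite{sll} showed
that, for every $\epsilon>0$ and $\ell>1$, the following can hold together:
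\begin{itemize}
\item \textbf{Exact noise:} the errors are i.i.d.\ Laplace with scale $1/\epsilon$.
\item \textbf{Database privacy:} the output is $\epsilon\cdot d$-private, where
$d$ is the $\ell_1$ metric.
\item \textbf{Decoder privacy:} the pair $(R,M)$ is $\ell\epsilon\cdot d$-private.
\item \textbf{Finite communication:} $M$ has finite expected length for each input.
\end{itemize}

Their \emph{dyadic quantized Laplace (DQL) mechanism} splits the Laplace density
into infinitely many piecewise linear layers, whose weights are given by an
infinite product. Their main theorem~\cite[Theorem~7]{sll} asserts the two
privacy guarantees. It is proved by examining the segments of each layer and
simplifying a ratio of exponential expressions. We know of no other proof.

Other methods give part of this list. Dithering with a random step
size~\cite{hegazy} produces the exact noise, but shows the decoder an interval
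containing the data. Adding noise and then rounding to a dithered
grid~\cite{kalinin} preserves privacy, but leaves an extra uniform error. The
Poisson private representation~\cite{ppr} is exact and applies to general
mechanisms. Its metric privacy guarantee loses a factor $2\alpha$ with
$\alpha>1$, so it does not cover $1<\ell\le2$.

In this paper, we obtain the whole list from two grids with the same step size.
The encoder picks a grid by a biased coin, and then picks a point of that grid
with probability proportional to the Laplace density centered at the data. No
decomposition of the density, infinite product or limit is needed. The proof of
exactness and privacy consists of Lemma~\ref{lem:S},
Proposition~\ref{prop:exact} and Theorem~\ref{thm:privacy}.

Since \cite[Theorem~7]{sll} is worded for the DQL mechanism, we also prove it in
that form (Theorem~\ref{thm:dql}). The two proofs are independent of each other,
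and neither relies on a result of~\cite{sll}.

\begin{rem}
Our two sampling steps are known. The choice within a grid is the exponential
mechanism of McSherry and Talwar~\cite{mt}. The coin follows the rule that, to
obtain a relative density $v$ from two independent candidates $Y_0,Y_1$, one
takes $Y_0$ with probability $(1+v(Y_0)-v(Y_1))/2$. This is a symmetrized form
of the two-thinning rule of Dwivedi et al.~\cite[Proposition~3.1]{thinning}.
Bang and Lee~\cite[Section~III-B]{bang} use exactly this rule to compress
randomized response, and observe that it raises the privacy parameter.

The rule needs $v$ to vary by at most $1$, which no fixed reference law achieves
for all translates of the Laplace law. Our contribution is to take the
\emph{dithers} as the candidates. Then $v$ is a periodized Laplace density. It
is nearly constant and has a small derivative, so the rule applies and leaks
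little.
\end{rem}

\subsection*{Notations}
We write $p(z):=e^{-|z|}/2$ for the standard Laplace density, and use boldface
for vectors. The metric is always $d(\bx,\bx')=\Vert\bx-\bx'\Vert_1$, except in
Section~\ref{sec:conclusion}.

\section{Preliminaries}

\subsection{Differential Privacy}

\begin{defn}[$\epsilon\cdot d$-privacy~\cite{metric}]
A randomized map $\mathcal{A}$ on $\R^n$ is \emph{$\epsilon\cdot d$-private} if
\[
\PP(\mathcal{A}(\bx)\in B)\le e^{\epsilon d(\bx,\bx')}\,\PP(\mathcal{A}(\bx')\in B)
\]
for all inputs $\bx,\bx'$ and all measurable sets $B$.
\end{defn}

Call a positive function $f$ on $\R$ \emph{$c$-log-Lipschitz} if
$f(x)\le e^{c|x-x'|}f(x')$ for all $x,x'$. Convergent sums preserve this
property, and the constants add under products. For a positive, continuous,
piecewise smooth $f$, it is equivalent to $|f'|\le cf$ on each piece. The
density $p$ is $1$-log-Lipschitz.

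\subsection{Dithering}

A \emph{dither} is a random variable $U\sim\mathrm{Unif}(-1/2,1/2)$. For
$\delta>0$, $s\in\R$ and measurable $\psi\ge0$,
\begin{equation}
\E\sum_{k\in\Z}\delta\,\psi\big(s+\delta(k+U)\big)=\int_\R\psi(y)\,\mathrm{d}y,
\label{eq:unfold}
\end{equation}
because the $k$-th term integrates $\psi$ over the interval of length $\delta$
centered at $s+\delta k$.

\section{Problem Formulation}\label{sec:problem}

We use the model of~\cite{sll}. The shared randomness $R$ has a law that does not
depend on the data $\bx\in\R^n$. The encoder draws $\mathbf{M}\in\Z^n$ using
$\bx$, $R$ and local randomness, and the decoder computes $\hat{\mathbf{X}}$
from $(R,\mathbf{M})$. Privacy \emph{against the database} concerns the map
$\bx\mapsto\hat{\mathbf{X}}$. Privacy \emph{against the decoder} concerns the
map $\bx\mapsto(R,\mathbf{M})$.

We define both mechanisms in this paper for $n=1$ and $\epsilon=1$. In general,
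one runs independent copies on $\epsilon\bx_1,\ldots,\epsilon\bx_n$ and divides
the outputs by $\epsilon$. It suffices to check two scalar properties:
\begin{itemize}
\item[(E)] For every $x$, the error $\hat X-x$ has density $p$.
\item[(P)] For every $m$ and every value of $R$, the probability
$\PP(M=m\mid R)$ is $\ell$-log-Lipschitz in $x$.
\end{itemize}
Indeed, under (E) the output has density
$\prod_j\epsilon\,p(\epsilon(\mathbf{y}_j-\bx_j))$. This is the Laplace
mechanism, and the density changes by a factor of at most
$e^{\epsilon d(\bx,\bx')}$ when $\bx$ is replaced by $\bx'$. Under (P), the
product $\PP(\mathbf{M}=\mathbf{m}\mid R)$ changes by a factor of at most
$e^{\ell\epsilon d(\bx,\bx')}$. Summing and integrating these inequalities over
an event gives the two privacy guarantees.

\section{Single-Grid Mechanism}

Fix $\ell>1$, and let
\[
h:=1-\frac1\ell\in(0,1),\qquad S(z):=2h\sum_{k\in\Z}p(z+2hk).
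\]
As a first attempt, the encoder could pick a point $y$ of the grid $2h(\Z+U)$
with probability $2h\,p(y-x)/S(y-x)$. By~\eqref{eq:unfold}, the error then has
density $p/S$ instead of $p$. The unwanted factor is close to $1$ and varies
slowly, which will let us remove it with a second grid.

\begin{lem}\label{lem:S}
The function $S$ is $1$-log-Lipschitz, and $|S'|\le h$ outside $2h\Z$. For all
$z,z'\in\R$,
\[
|S(z)-S(z')|\le h^2,\qquad |S(z)-1|\le h^2 .
\]
\end{lem}

\begin{proof}
The first claim is inherited from $p$. The function $S$ has period $2h$, and
summing two geometric series gives
\begin{equation}
S(z)=h\,\frac{e^{-z}+e^{z-2h}}{1-e^{-2h}},\qquad 0\le z\le2h.
\label{eq:S}
\end{equation}
Both $e^{-z}$ and $e^{z-2h}$ lie in $[e^{-2h},1]$, so $|S'|\le h$. Any two points
are within distance $h$ modulo the period, so any two values of $S$ differ by at
most $h^2$. Finally, $S$ has mean $1$ over a period by~\eqref{eq:unfold}.
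\end{proof}

\section{Proposed Privacy Mechanism}

We define the \emph{two-grid Laplace mechanism} as follows. The shared randomness
is a pair $R=(U_0,U_1)$ of independent dithers. The integer $m$ is decoded as
\[
y_m:=h\,(m+2U_{m\bmod2}),
\]
so the even and the odd integers label two independently dithered grids of step
$2h$. For $i\in\{0,1\}$, put
\[
S_i:=S(y_i-x)=2h\sum_{m\equiv i}p(y_m-x),
\]
where congruences are modulo $2$.

The encoder first picks the parity $i$ with probability $(1+S_i-S_{1-i})/2$.
These two numbers add up to $1$, and are positive by Lemma~\ref{lem:S}. It then
picks $m\equiv i$ with probability $2h\,p(y_m-x)/S_i$ and sends $M=m$. The
decoder outputs $\hat X=y_M$. Thus, for $m\equiv i$,
\begin{equation}
\PP(M=m\mid R)=h\,p(y_m-x)\,w_i,\qquad w_i:=1+\frac{1-S_{1-i}}{S_i}.
\label{eq:kernel}
\end{equation}

\begin{prop}\label{prop:exact}
For every $\bx\in\R^n$, the errors $\hat{\mathbf{X}}_j-\bx_j$ of the two-grid
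mechanism are i.i.d.\ $\mathrm{Laplace}(0,1/\epsilon)$.
\end{prop}

\begin{proof}
The variable $S_{1-i}$ is independent of $U_i$, and has mean $1$
by~\eqref{eq:unfold}. Hence $\E[w_i\mid U_i]=1$. The points $y_m$ with
$m\equiv i$ depend only on $U_i$, so for measurable $\psi\ge0$,
\eqref{eq:kernel} and~\eqref{eq:unfold} give
\begin{equation}
\E\big[\psi(\hat X)\mathbf{1}\{M\equiv i\}\big]
=\E\sum_{m\equiv i}h\,p(y_m-x)\psi(y_m)
=\frac12\int_\R p(y-x)\psi(y)\,\mathrm{d}y.
\label{eq:joint}
\end{equation}
Adding the cases $i=0,1$ proves (E).
\end{proof}

\begin{thm}\label{thm:privacy}
For all $n\ge1$, $\epsilon>0$ and $\ell>1$, the two-grid mechanism on $\R^n$ is
$\ell\epsilon\cdot d$-private against the decoder and $\epsilon\cdot d$-private
against the database.
\end{thm}

\begin{proof}
It remains to check (P). Fix the dithers. Then $w_i$ is a positive, continuous,
piecewise smooth function of $x$. Differentiating in $x$ and using
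Lemma~\ref{lem:S},
\begin{equation}
\left|\frac{w_i'}{w_i}\right|
=\frac{\big|S_{1-i}'+(1-S_{1-i})\,S_i'/S_i\big|}{1+S_i-S_{1-i}}
\le\frac{h+h^2}{1-h^2}=\frac{h}{1-h}=\ell-1.
\label{eq:deriv}
\end{equation}
The factor $p(y_m-x)$ is $1$-log-Lipschitz, so~\eqref{eq:kernel} is
$\ell$-log-Lipschitz.
\end{proof}

To bound the communication, we follow~\cite{sll} in combining the Elias delta
code~\cite{elias} with Jensen's inequality. This is a prefix-free code for the
integers $k\ge1$, with lengths at most $L(\ln k)$, where
\[
L(z):=z\log_2e+2\log_2(z\log_2e+1)+1.
\]
Its codewords for $k\ge2$ all start with $0$. We send the codeword of $|M|+2$,
with this first bit changed to $1$ when $M<0$. The result is a prefix-free code
for $\Z$.

\begin{thm}\label{thm:length}
For every $\bx\in\R^n$, the expected number of bits sent by the two-grid
mechanism is at most
\[
nL\left(\ln\left(\frac{\ell}{\ell-1}
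\Big(\frac{\epsilon\Vert\bx\Vert_1}{n}+1\Big)+\frac52\right)\right).
\]
\end{thm}

\begin{proof}
In the scalar case, $|M-\hat X/h|<1$. By~\eqref{eq:joint}, the parity of $M$ is a
fair bit independent of $\hat X$. So, given $\hat X$, the integer $M$ is equally
likely to be the floor or the ceiling of $\hat X/h$. Therefore
\[
\E|M|\le\frac{\E|\hat X|}{h}+\frac12\le\frac{|x|+1}{h}+\frac12 .
\]
The function $L(\ln(\cdot))$ is increasing and concave on $[1,\infty)$. Apply
Jensen's inequality to each $|\mathbf{M}_j|+2$, and then to the average over $j$.
\end{proof}

The criteria (E) and (P) also give the theorem of~\cite{sll} in its original
form. The definition of DQL and the proof are in the Appendix.

\begin{thm}[{\cite[Proposition~6 and Theorem~7]{sll}}]\label{thm:dql}
For all $n\ge1$, $\epsilon>0$ and $\ell>1$, the DQL mechanism on $\R^n$ is well
defined and has i.i.d.\ $\mathrm{Laplace}(0,1/\epsilon)$ errors. It is
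$\ell\epsilon\cdot d$-private against the decoder and $\epsilon\cdot d$-private
against the database.
\end{thm}

\section{Algorithms}

For each entry $x$, the two-grid encoder needs two coins and one geometric
variable, all drawn from local randomness.
\begin{enumerate}
\item Compute $S_i=S(y_i-\epsilon x)$ for $i=0,1$ from~\eqref{eq:S} and
periodicity. Pick $i$ with probability $(1+S_i-S_{1-i})/2$.
\item Let $m\equiv i$ be the largest index with $y_m\le\epsilon x$, and put
$s=\epsilon x-y_m$.
\item Draw $J\in\{0,1,\ldots\}$ with $\PP(J=k)\propto e^{-2hk}$. Send $m-2J$ or
$m+2+2J$, with odds $e^{-s}:e^{s-2h}$.
\end{enumerate}
On receiving $M$, the decoder returns $y_M/\epsilon$.

\section{Evaluation}

We compare Theorem~\ref{thm:length} with the closed-form bound
of~\cite[Theorem~8]{sll}, which was obtained there with the help of a numerical
plot. Write
\[
A:=\frac{\epsilon\Vert\bx\Vert_1}{n}+1,\qquad
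\Lambda:=\ln(2\ell\ln\ell+1),\qquad
\kappa:=\frac{\sqrt e}{\ell-1}+\frac1{\sqrt e}.
\]
Both bounds have the form $nL(\ln B)$. Theirs has $B=\kappa(2A+9\Lambda/8)$, and
ours has $B=A/h+5/2$. Since $A\ge1$ and $2\kappa>1/h$, the first value minus the
second is at least
\[
2\kappa-\frac1h+\frac98\kappa\Lambda-\frac52
>0.21+0.68\Lambda+\frac{2.29+1.85\Lambda}{\ell-1}-2.5 .
\]
For $\ell$ in $(1,2]$, $[2,4]$, $[4,8]$ and $[8,\infty)$, we have
$\Lambda\ge0$, $1.3$, $2.4$ and $3.5$, respectively. The right side is then at
least $0$, $0.15$, $0.30$ and $0.09$. Hence our bound is smaller for all
$n,\bx,\epsilon,\ell$.

This compares the two closed-form guarantees only. We do not claim a lower actual
rate, nor a comparison with the intermediate bound in~\cite{sll} that involves
the random step size of DQL. For large $\ell$, the margin comes from our coding
of the sign, which DQL could use as well.

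\section{Conclusion and Discussions}\label{sec:conclusion}

Two dithered grids suffice for exact Laplace noise with any decoder privacy
factor $\ell>1$. The normalization error of each grid is absorbed by the other,
where it averages to zero by independence.

The argument also covers Laplace noise for the Euclidean metric, which was
suggested as future work in~\cite{sll} and treated with factors above $2$
in~\cite{ppr}. Take $p(\mathbf{z})\propto e^{-\Vert\mathbf{z}\Vert_2}$, two
dithered copies of $\delta\Z^n$, and
$S(\mathbf{z})=\delta^n\sum_{\mathbf{k}}p(\mathbf{z}+\delta\mathbf{k})$. Off the
lattice, $\nabla S$ is a Riemann sum of $\nabla p$. The latter is bounded,
continuous away from the origin and exponentially decaying, and has integral
zero. So the Lipschitz constant $\theta$ of $S$ tends to $0$ with $\delta$, as
does its oscillation $\omega\le\theta\delta\sqrt n$. Once $\omega<1$, the proof
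of exactness is unchanged, and~\eqref{eq:deriv} gives the factor
$1+(\theta+\omega)/(1-\omega)$, which tends to $1$. We have not determined the
least communication needed for a given $\ell$, in either metric.

\section*{Appendix: Proof of Theorem~\ref{thm:dql}}

We keep the plan of~\cite{sll}, which is to show that each layer is
$\ell$-log-Lipschitz. The identity~\eqref{eq:nodes} replaces their case analysis
and their calculation of the Lipschitz constant. We also check that the weights
form a distribution and that the noise is exact, steps not written out there.

\paragraph{The mechanism.}
Let $G_\delta$ be the linear interpolant of $e^{-|z|}$ on $\delta\Z$. Its
integral is $c_\delta=\delta(1+e^{-\delta})/(1-e^{-\delta})$, and we put
$g_\delta:=G_\delta/c_\delta$. Let $\delta_0>0$ solve
$e^{\delta_0}=1+\ell\delta_0$, and let $\delta_t:=2^{-t}\delta_0$. Writing
$\lambda:=1+\ell\delta$, define
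\[
r(\delta):=\frac{4-4\lambda e^{-\delta}}
{(1+e^{-\delta})^2\big(2(1+e^{-2\delta})^{-1}-\lambda\big)},
\qquad F(t):=\prod_{i>t}r(\delta_i)\quad(t\ge-1),
\]
\[
f_t:=\frac{F(t)g_{\delta_t}-F(t-1)g_{\delta_{t-1}}}{F(t)-F(t-1)}\quad(t\ge0).
\]
The shared randomness is an integer $T\ge0$ with cdf $F$ and an independent
dither $U$. Given $T=t$, the encoder locally draws an integer $K$ with
$\PP(K=k)=\delta_tf_t(k\delta_t)$ and an independent
$W\sim\mathrm{Unif}(-1/2,1/2)$. It sends $M=\mathrm{round}(x/\delta_t+K+W-U)$,
which is decoded as $\hat X=\delta_t(M+U)$.

\paragraph{The layers.}
Fix $0<\delta\le\delta_0$, so that $\lambda\ge e^\delta$ by convexity, with
equality only at $\delta_0$. Put $a:=\lambda\cosh\delta-e^\delta$ and
$b:=\lambda-e^\delta$, so that $a>b\ge0$. The numerator of $r(\delta)$ is
$-4e^{-\delta}b$, and the last factor of its denominator is $-a/\cosh\delta$.
Hence
\[
r(\delta)=\frac ba\cdot\frac{2(1+e^{-2\delta})}{(1+e^{-\delta})^2}
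=\frac ba\cdot\frac{c_{2\delta}}{c_\delta},
\qquad
q_\delta:=g_\delta-r(\delta)g_{2\delta}=\frac{aG_\delta-bG_{2\delta}}{ac_\delta}.
\]
Now $G_{2\delta}(k\delta)$ equals $e^{-|k|\delta}$ for even $k$, and
$e^{-|k|\delta}\cosh\delta$ for odd $k$. Therefore
\begin{equation}
q_\delta(k\delta)=\frac{\cosh\delta-1}{ac_\delta}\;e^{-|k|\delta}\cdot
\begin{cases}\lambda,&k\text{ even},\\ e^\delta,&k\text{ odd}.\end{cases}
\label{eq:nodes}
\end{equation}
These values are positive, and neighboring ones differ by a factor of at most
$e^\delta\cdot(\lambda/e^\delta)=1+\ell\delta$. As $q_\delta$ is linear between
them, $|q_\delta'|\le\ell q_\delta$. So $q_\delta$ is $\ell$-log-Lipschitz.

\paragraph{The weights.}
Integrating $q_\delta>0$ gives $r(\delta)<1$. We have $r(\delta_0)=0$, and
$r(\delta)\ge b/a>0$ for $\delta<\delta_0$. As $\delta\to0$, we have
$a\sim(\ell-1)\delta$ and $a-b=O(\delta^2)$, so $1-r(\delta_i)=O(2^{-i})$. Thus
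$F$ increases strictly from $F(-1)=0$ to the limit $1$, and
$f_t=q_{\delta_t}/(1-r(\delta_t))$ is an $\ell$-log-Lipschitz density. The
trapezoid rule is exact for $f_t$, so the probabilities of $K$ add up to $1$.

\paragraph{Privacy and exactness.}
Let $\mathrm{tri}(z):=\max\{1-|z|,0\}$. Since
$\PP(\mathrm{round}(s+W)=m)=\mathrm{tri}(m-s)$,
\[
\PP(M=m\mid T=t,\,U=u)
=\sum_{k\in\Z}\delta_tf_t(k\delta_t)\,
\mathrm{tri}\Big(m+u-\frac{x}{\delta_t}-k\Big)
=\delta_tf_t\big(\delta_t(m+u)-x\big),
\]
where the last step is linear interpolation. This proves (P).
By~\eqref{eq:unfold}, it also shows that the error has density $f_t$ given $T=t$.
The mixture over $t$ telescopes to $\lim_{t\to\infty}F(t)g_{\delta_t}=p$, because
$c_\delta\to2$ and $G_\delta(z)\to e^{-|z|}$ as $\delta\to0$. This proves (E),
and the theorem follows by Section~\ref{sec:problem}. \qed

\end{document}
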